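# Efficient Asymptotic Boundary for Tracking a Drifting Minimum in High Dimension under Almost Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum point of a strongly convex function with Lipschitz gradient moves by a bounded step plus a random walk and is tracked from two noisy function values per iteration. The bounded step, the shape of the function, and the noise may depend arbitrarily on the past. The least mean-square residual that any algorithm can guarantee is found, together with its constant, in the limit of high dimension, slow drift, and small change between the two measurements, at a fixed condition number. It is the root of an explicit equation of degree six and is attained by constant-step stochastic approximation with a spherical trial perturbation. In this limit, a hard bound on the difference of the two noise values permits a drift $\pi^2$ times faster than a mean-square bound of the same size. Under directed drift, the customary constant-parameter algorithm with Bernoulli perturbation loses a factor that grows without bound with the condition number.

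## 1. INTRODUCTION

A system whose best operating point moves in time has to be retuned continually, often from nothing more than noisy values of its performance index. The error does not tend to zero in such problems. The designer therefore needs to know the level at which it can be held and the algorithm that holds it there.

Optimization from noisy values goes back to Kiefer and Wolfowitz [2]. The algorithms with simultaneous trial perturbation (SPSA) [3–5] use one or two measurements per iteration in any dimension. They also tolerate almost arbitrary noise, which need not be centered or random as long as it does not anticipate the perturbation [6].

Vakhitov, Granichin, and Gurevich [1] applied an algorithm of this kind, with constant step and Bernoulli perturbation, to a drifting minimum. They gave an upper boundary for the mean-square residual and named the determination of an efficient asymptotic boundary as the first problem for further work. Later upper bounds for this setting can be found in [7].

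The known optimality results mostly concern orders of magnitude. For a stationary function, the order in the number of measurements was found in [4], and the dependence on dimension in [8–10]. For changing functions, the order of regret is known, up to logarithms, under restrictions on the total variation or the number of switches [11, 12]. Tracking from noisy gradients or affine maps was studied in [13, 14], and [14] contains a scalar lower bound that is sharp up to a constant factor. For estimating one derivative, central differences are exactly minimax among linear estimators and minimax up to a constant among all estimators [15]. We know of no result on tracking from function values that identifies the constant, as Pinsker's theorem [16] does in signal estimation. Without the constant one cannot choose between algorithms of the same order.

The present paper gives such a result. Let $d$ be the dimension, $A$ the speed of the directed drift, $Q$ the variance of the random-walk step, and $\sigma$ the noise level. The functions are strongly convex with Lipschitz gradient. They may change shape between iterations and react to the past, but change little within an iteration. For large $d$, slow drift, and a fixed condition number, the least guaranteed residual is asymptotically the positive root $L$ of

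$$4I\gamma^2L^6=d^2\sigma^2(2AL+Q). \tag{1}$$

Here $\gamma$ is an explicit function of the convexity and Lipschitz constants, $I=1$ for noise bounded in mean square, and $I=\pi^2$ for noise bounded in absolute value.

Section 2 states the problem and Section 3 the algorithm. Section 4 contains the upper and lower bounds, including a version for the nonconvex class of [1]. In Section 5 they are compared with the performance of the Bernoulli perturbation. All proofs are in the Appendix.

## 2. FORMULATION OF THE PROBLEM

At iteration $n=0,1,\ldots$ there is an unknown differentiable function $f_n:\mathbb R^d\to\mathbb R$ with minimum point $\theta_n$. An *algorithm* holds an estimate $\hat\theta_n$, with $\hat\theta_0$ nonrandom. It draws a random element $\Delta_n$, selects points $x_n^-$ and $x_n^+$ in turn, and measures

$$y_n^-=f_n(x_n^-)+v_n^-,\qquad y_n^+=f_n(x_n^+)+r_n(x_n^+)+v_n^+ . \tag{2}$$

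Here $v_n^\pm$ is the noise and $r_n$ is the change of the function between the two measurements. The points and the next estimate may be any measurable functions of the draws and measurements made so far. In particular, the points may lie arbitrarily far away.

An *environment* is any mechanism that generates $\theta_n,f_n,r_n,v_n^\pm$, possibly at random and using the whole past, such that $E\|\theta_0\|^2<\infty$ and the following conditions hold. Throughout, $0<\mu<M$, $\kappa=M/\mu$, $\sigma>0$, and $A+Q>0$.

(**A**) Either (**A1**) every $f_n$ is strongly convex with constant $\mu$, or, more generally, (**A2**)

$$\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2\quad\text{for all }x.$$

(**B**) The gradient $\nabla f_n$ is Lipschitz with constant $M$.

(**C**) $|r_n(x)|\le C_0\|x-\theta_n\|+D_0$ for all $x$.

(**D**) $\theta_{n+1}=\theta_n+\eta_n+\zeta_n$, where $\|\eta_n\|\le A$. Conditionally on $\eta_n$ and on everything up to the end of iteration $n$, the vector $\zeta_n$ has mean zero and covariance at most $(Q/d)\,\mathrm{Id}$, and $\|\zeta_n\|^4$ has mean at most $3Q^2$.

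(**E**) The difference $\xi_n=v_n^+-v_n^-$ satisfies either (**E1**) $E\xi_n^2\le\sigma^2$ or (**E2**) $|\xi_n|\le\sigma$.

(**F**) The draw $\Delta_n$ is independent of the $\sigma$-algebra $\mathcal F_n$ generated by the past together with $\theta_n,f_n,r_n,v_n^\pm$.

Conditions (A2), (B), and (E) are those of [1], and (C), (D), (F) are versions of its drift and independence conditions. We count the drift per iteration rather than per measurement and omit the random parameter $w_n$ of [1]. We also place no restriction on the change of shape from one iteration to the next.

**Definition 1.** The *guaranteed asymptotic boundary* of an algorithm is

$$\bar L=\sup\ \limsup_{n\to\infty}\big(E\|\hat\theta_n-\theta_n\|^2\big)^{1/2},$$

where the supremum is over all environments.

**Definition 2.** The *efficient asymptotic boundary* $L_*$ is the infimum of $\bar L$ over all algorithms. The algorithms may use all the constants in (A)–(E).

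## 3. ESTIMATION ALGORITHM

We denote $a=(M+\mu)/2$ and $b=(M-\mu)/2$. Under (A1) we put

$$c=\frac{a+\sqrt{a^2+8b^2}}{4b},\qquad t=\sqrt{c^2-1},\qquad \gamma=\frac{bt^3}{c}. \tag{3}$$

Then $a=bc+bt^2/c$, and $\gamma$ is the maximum of $\rho(a-b\sqrt{1+\rho^2})$ over $\rho\ge0$, attained at $\rho=t$. Under (A2) we put instead

$$t=\sqrt{\frac{\mu}{3(M-\mu)}},\qquad \gamma=\frac23\,\mu t. \tag{4}$$

Under (E1) let $I=1$ and $\psi(y)=y$. Under (E2) let $I=\pi^2$ and

$$\psi(y)=\omega\tan(\omega y/2)\quad\text{for }|y|\le1,$$

where $3\le\omega<\pi$. Outside $[-1,1]$, this function is continued along its tangents.

Let $L$ be the positive root of (1), and let $\Delta_n$ be uniformly distributed on the unit sphere. The algorithm is

$$x_n^\pm=\hat\theta_n\pm\beta\Delta_n,\qquad
\hat\theta_{n+1}=\hat\theta_n-\alpha\,\Delta_n\,\psi\!\left(\frac{y_n^+-y_n^-}{\sigma}\right),\qquad
\alpha=\frac{2\gamma L^3}{d\sigma},\quad \beta=tL. \tag{5}$$

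Its ingredients are known. For the spherical perturbation and its analysis by the divergence theorem and the Poincaré inequality, see [9, 17]. The tangent is the score of the cosine-squared density, which has the least Fisher information on an interval. Transforming the observations by the score of a least favorable density is the method of Huber [18] and of Polyak and Tsypkin [19]. Here it also works for nonrandom noise, because the identity $2\psi'-\psi^2=\omega^2$ holds at every point of $[-1,1]$.

## 4. EFFICIENT BOUNDARY OF THE MEAN-SQUARE RESIDUAL

We denote

$$\nu=\frac{2AL+Q}{L^2},\qquad \delta=\frac1{\sqrt d}+\sqrt{d\nu}+\frac{\sqrt d\,(C_0L+D_0)}{\mu L^2}.$$

The minimum needs about $1/\nu$ iterations to move a distance $L$. Thus $\delta$ is small when $d$ is large, this time is much longer than $d$, and the function changes little within an iteration.

If $\mu,M,\sigma$ are fixed and $C_0=D_0=0$, then $\delta\to0$ whenever $d\to\infty$ and $L=o(d^{1/4})$. If $r_n$ comes from translating $f_n$ by a distance of at most $A+\sqrt Q$, and $\nu\le1$, the third term of $\delta$ is $O(\kappa\sqrt{d\nu})$.

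**Theorem 1.** *Let conditions (A)–(F) hold, with either variant of (A) and of (E). For every $\kappa>1$ and $\varepsilon\in(0,1)$ there are $\omega$ and $\delta_0>0$, depending only on $\kappa$ and $\varepsilon$, such that for $\delta\le\delta_0$ algorithm (5) has*

$$\bar L\le(1+\varepsilon)L.$$

*Under (E1), moreover, for all $n$,*

$$E\|\hat\theta_n-\theta_n\|^2\le(1-2\nu)^nE\|\hat\theta_0-\theta_0\|^2+(1+C(\kappa)\delta)L^2. \tag{6}$$

**Theorem 2.** *For every $\kappa>1$ and $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$, $\nu\le d^{-1/4}$, any $C_0,D_0\ge0$, and either variant of (E). Under (A1),*

$$L_*\ge(1-\varepsilon)L.$$

*Under (A2) with $\kappa\ge2$, we have $L_*\ge(1-\varepsilon)(1+C_1\kappa^{-1/2})^{-2/5}L$, where $C_1$ is an absolute constant.*

**Corollary.** *Under (A1), for fixed $\kappa$, $L_*/L\to1$ as $\delta\to0$, uniformly in the other parameters. In particular,*

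$$L_*\sim\left(\frac{Ad^2\sigma^2}{2I\gamma^2}\right)^{1/5}\ \text{if }Q=0,\qquad
L_*\sim\left(\frac{Qd^2\sigma^2}{4I\gamma^2}\right)^{1/6}\ \text{if }A=0 .$$

We note three consequences, all in the limit $\delta\to0$.

First, under (E1) the lower bound is proved with independent Gaussian errors. Bias and dependence of the noise therefore cost nothing, even in the constant.

Second, replacing (E1) by (E2) allows both $A$ and $Q$ to be multiplied by $\pi^2$ at the same residual.

Third, the ratio of the constants $\gamma$ in (3) and (4) tends to $2$ as $\kappa\to\infty$. For large condition numbers, giving up convexity therefore divides the permissible drift by a factor tending to four.

The proof of Theorem 2 balances the Fisher information supplied by the measurements against that destroyed by the drift. In the least favorable environment the minimum runs straight away from its posterior mean. The function is a quadratic plus a smoothed distance to a cone whose axis points at that mean.

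Recursions for posterior Fisher information are classical [20, 21], and a time-averaged balance for linear stochastic signals appears in [22]. The random walk is handled by Stam's inequality [23]. The running away is handled by the calculation behind the Morawetz estimate [24]. The use of weak side observations to make a posterior concentrate is an idea from high-dimensional inference [25]. A radial cutoff against distant measurements is also used in [10].

The bound printed in [1] does not contain $d$. In passing to its formula (A.3), the matrix $E\Delta_n\Delta_n^{\mathrm T}=\mathrm{Id}/d$ is treated as the identity. This factor has to be restored before that bound is compared with (1).

## 5. EXAMPLE

Let (A1) hold with $\mu=2$, $M=5$, and let $\sigma=1$, $Q=C_0=D_0=0$, $A=A_0/d^2$. Then $c=3/2$, $t=\sqrt5/2$, and $\gamma^2=125/64$. By the Corollary,

$$L_*\to\big(32A_0/(125I)\big)^{1/5}\quad\text{as }d\to\infty.$$

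A unit residual corresponds to $A_0\approx3.91$ under (E1) and to $A_0\approx38.6$ under (E2). In both cases $\alpha\approx2.80/d$ and $\beta\approx1.12$.

We now consider the algorithm of [1], which up to the notation for the step is

$$x_n^\pm=\hat\theta_n\pm\beta\Delta_n,\qquad \hat\theta_{n+1}=\hat\theta_n-\alpha\Delta_n(y_n^+-y_n^-), \tag{7}$$

with $\Delta_n$ uniform on $\{\pm d^{-1/2}\}^d$. In the classical asymptotics for a fixed, three times differentiable function, the Bernoulli law is optimal among perturbations with independent components [26]. In the present problem it is not efficient for large $\kappa$.

**Theorem 3.** *Let (A1) and either variant of (E) hold, with $Q=0$ and $d\ge8$. For all constants $\alpha,\beta>0$, algorithm (7) has*

$$\bar L^5\ge\frac{(\kappa-1)^2Ad^2\sigma^2}{8\pi^4\mu^2}\ge\frac{4I(\kappa-1)}{27\pi^4}\,L^5 .$$

The reason is that a ripple which is constant along the main diagonal of the cube can look, at the vertices, like a slope along that diagonal.

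## 6. CONCLUSIONS

For strongly convex functions with a fixed condition number, the efficient boundary sought in [1] is, as $\delta\to0$, the root of (1). A recursion that stores one vector attains it, and no use of memory or adaptive design improves the leading term. For the nonconvex class of [1], the boundary is determined in the same limit up to a factor $1+O(\kappa^{-1/2})$.

The lower bounds use the freedom of the environment to react to the past and to change the shape of the function. The exact constant for environments fixed in advance, or for a fixed dimension, is not determined here. Algorithm (5) also requires the constants of the problem to be known.

## APPENDIX

In the proofs of Theorems 1 and 2, lengths are measured in units of $L$ and function values in units of $\mu L^2$. Thus $L=\mu=1$ and

$$\nu=2A+Q=4I\gamma^2/(d\sigma)^2 .$$

The letter $C$ denotes constants that depend only on $\kappa$ and on the auxiliary numbers $\omega$ and $\Gamma'$. They never depend on $d$.

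**Proof of Theorem 1.** We take $\delta\le1/2$. In the chosen units,

$$\beta=t,\qquad I\alpha^2=\nu\le\delta^2/d,\qquad 1/\sigma=d\alpha/(2\gamma),\qquad C_0+D_0\le\delta/\sqrt d .$$

We denote $z=\hat\theta_n-\theta_n$, $P=\|z\|^2$, $P'=\|\hat\theta_{n+1}-\theta_{n+1}\|^2$, $\xi=\xi_n/\sigma$, $r=r_n(x_n^+)/\sigma$, and $E_n=E\{\cdot\mid\mathcal F_n\}$. We also put

$$s(u)=\frac{f_n(\hat\theta_n+tu)-f_n(\hat\theta_n-tu)}{\sigma},\qquad \Psi=\psi(\xi+s(\Delta_n)+r).$$

In both cases of (E), the derivative $\psi'$ is positive, bounded, and Lipschitz.

(1) We first show that

$$\langle z,\nabla s(u)\rangle\ge\frac\gamma\sigma(3P-1)=\frac{d\alpha}{2}(3P-1)\quad\text{for }\|u\|\le1. \tag{A.1}$$

Let $g_\pm=\nabla f_n(\hat\theta_n\pm tu)$, so that $\nabla s(u)=t(g_++g_-)/\sigma$. Under (A1) and (B) we have $\|\nabla f_n(x)-a(x-\theta_n)\|\le b\|x-\theta_n\|$. Hence

$$\langle z,g_++g_-\rangle\ge2aP-2b\sqrt{P(P+t^2)}\ge2aP-b\Big(cP+\frac{P+t^2}{c}\Big)=\frac{bt^2}{c}(3P-1),$$

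where we used $a=bc+bt^2/c$ and $c^2=1+t^2$. Under (A2) and (B),

$$\langle z,g_++g_-\rangle=\langle z+tu,g_+\rangle+\langle z-tu,g_-\rangle-t\langle u,g_+-g_-\rangle\ge2\mu P-2(M-\mu)t^2=\frac{2\mu}3(3P-1).$$

In each case (A.1) follows from the definition of $\gamma$.

(2) Let $U$ be uniform in the unit ball and independent of $\mathcal F_n$. The function $s$ is odd, and on this ball it is Lipschitz with constant $C\sqrt{1+P}/\sigma$. The Poincaré inequality on each centered sphere gives

$$E_ns(\Delta_n)^2+E_ns(U)^2\le\frac{C(1+P)}{d\sigma^2}\le C\delta^2(1+P).$$

By (C), $|r|\le C\delta\sqrt d\,\alpha\sqrt{1+P}\le C\delta^2\sqrt{1+P}$. With $k=E_n\psi'(\xi+s(U))$ we obtain

$$E_n(\Psi-\psi(\xi))^2\le C\delta^2(1+P),\qquad |k-\psi'(\xi)|\le C\delta\sqrt{1+P}. \tag{A.2}$$

By (F), the divergence theorem, and (A.1),

$$E_n\langle z,\Delta_n\rangle\psi(\xi+s(\Delta_n))=\frac1dE_n\,\psi'(\xi+s(U))\langle z,\nabla s(U)\rangle\ge\frac{\alpha k}2(3P-1).$$

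Since $E_n|\langle z,\Delta_n\rangle|\le\sqrt{P/d}$, inserting $r$ into the argument of $\psi$ changes the left side by at most $C\delta\alpha(1+P)$.

(3) The error changes by $w=-\alpha\Delta_n\Psi-\eta_n-\zeta_n$, and $P'-P=2\langle z,w\rangle+\|w\|^2$. Condition (D) gives $2|\langle z,\eta_n\rangle|\le2A+A(P-1)$ and

$$E_n\|w\|^2\le(1+\delta)\alpha^2E_n\Psi^2+(1+1/\delta)A^2+Q .$$

By (A.2), $E_n\Psi^2\le(1+\delta)\psi(\xi)^2+C\delta(1+P)$. We write $k(3P-1)=3k(P-1)+2k$, apply (A.2) to the term $2k$, and use $2A+Q=I\alpha^2$ and $A^2\le\delta^2\nu$. The result is

$$E_nP'-P\le-(3k\alpha^2-A)(P-1)+\alpha^2\big(I-2\psi'(\xi)+\psi(\xi)^2\big)+C\delta\nu\big(1+P+\psi(\xi)^2\big). \tag{A.3}$$

(4) Under (E1) we have $k=1$ and $\alpha^2=\nu$. The middle term of (A.3) is $\nu(\xi^2-1)$, whose mean is nonpositive. Since $A\le\nu/2$, for small $\delta$ we get

$$EP'\le(1-\lambda)EP+\lambda(1+C\delta)$$

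with a constant $\lambda\in[2\nu,3\nu]$. Iteration gives (6).

(5) Under (E2) we choose $\omega$ with $1-\omega^2/\pi^2\le\varepsilon/4$ and put $\ell=1+\varepsilon/2$. The middle term of (A.3) equals $\nu(1-\omega^2/\pi^2)$, and $|\psi(\xi)|\le C$. Also $k\ge\omega^2/2\ge9/2$, so $3k\alpha^2-A\ge3\nu/4$. For small $\delta$ it follows that

$$E_nP'-P\le-\frac\nu4(P-1)\quad\text{whenever }P\ge\ell^2. \tag{A.4}$$

From (A.2), (D), and $1/d\le\delta^2$ we have $E_n\langle z,w\rangle^2\le C\delta^2\nu(1+P)^2$. The Lipschitz bound for $s$ and the inequality $\alpha/\sigma\le C\delta^2$ give $\alpha|\Psi|\le C\delta\sqrt{1+P}$. Together with (A.2) and (D), this yields $E_n\|w\|^4\le C\delta^2\nu(1+P)^2$. Therefore

$$E_n(P'-P)^2\le C\delta^2\nu(1+P)^2. \tag{A.5}$$

The function $V(P)=(\sqrt P-\ell)_+^2$ satisfies

$$V(P')\le V(P)+\Big(1-\frac{\ell}{\sqrt P}\Big)_+(P'-P)+\frac{(P'-P)^2}{\max(1,P)} .$$

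Indeed, for $P\ge\ell^2$ the quantity $(\sqrt{P'}-\ell)^2$ exceeds the first two terms by exactly $\ell P^{-1/2}(\sqrt{P'}-\sqrt P)^2$. For $P<\ell^2$ we have $(\sqrt{P'}-\ell)_+\le|P'-P|/\ell$.

We now use (A.4), (A.5), and the inequalities $(1-\ell/\sqrt P)_+(P-1)\ge V(P)$ and $1+P\le C(1+V(P))$. They give

$$E_nV(P')\le(1-\nu/4)V(P)+C\delta^2\nu(1+V(P)).$$

For small $\delta$, the upper limit of $EV(P)$ is thus at most $C\delta^2$. Hence $\bar L\le\ell+C\delta\le1+\varepsilon$. ∎

Theorem 2 needs three lemmas. We put $\Gamma=\gamma$ under (A1) and $\Gamma=(1+C_1\kappa^{-1/2})\gamma$ under (A2).

**Lemma 1.** *Let $\kappa>1$ under (A1), or $\kappa\ge3/2$ under (A2). For a suitable absolute constant $C_1$ there is a function $G(s,\rho)$, independent of $d$, with bounded gradient and $G(0,0)=0$, such that*

$$\varphi(s,y)=\frac\mu2(s^2+\|y\|^2)+G(s,\|y\|),\qquad(s,y)\in\mathbb R\times\mathbb R^{d-1},$$

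*satisfies (A) and (B) with minimum point $0$, and $\rho\,|\mu+G_s(1,\rho)|\le\Gamma$ for all $\rho\ge0$.*

**Proof.** (1) Under (A1), let $\vartheta=\frac12\arctan t$, so that $\cos2\vartheta=1/c$ and $\sin2\vartheta=t/c$. Let $\mathcal K$ be the convex cone $\{\|y\|\le s\tan\vartheta\}$. We put $G=H(\operatorname{dist}(\cdot,\mathcal K))$, where

$$H(0)=0,\qquad H'(\tau)=\min(2b\tau,\ \mu/\sin\vartheta).$$

This is a Moreau envelope of the convex function $(\mu/\sin\vartheta)\operatorname{dist}(\cdot,\mathcal K)$. It is therefore convex, and its gradient is bounded and Lipschitz with constant $2b=M-\mu$.

Near $s=1$ the distance to $\mathcal K$ equals $(\rho\cos\vartheta-s\sin\vartheta)_+$. Hence

$$0\le\mu+G_s(1,\rho)\le\big(\mu+2b\sin^2\vartheta-b\rho\sin2\vartheta\big)_+=\frac{bt}{c}(2t-\rho)_+ .$$

The product with $\rho$ is at most $bt^3/c=\gamma$.

(2) Under (A2), let $h=\kappa^{-1/2}$ and $0<N\le M$. We put $G(s,\rho)=\Theta(\tau)$ with $\tau=\rho/k(s)$, where

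$$\Theta(0)=0,\quad \Theta'(\tau)=\min(N\tau,\mu/\tau),\qquad k(1)=1,\quad k'(s)=\min\{1,(1+(s-1)/h)_+\}.$$

Then $k\ge\max(s,1-h/2)$, $0\le k'\le1$, and $0\le k''\le1/h$. The gradient of $G$ is bounded. Condition (A2) holds because

$$sG_s+\rho G_\rho=\tau\Theta'(\tau)(1-sk'/k)\ge0 .$$

The functions $|\Theta''|$ and $\Theta'/\tau$ are at most $N$, and $\tau\Theta'=\min(N\tau^2,\mu)$. Consequently the $yy$, $sy$, and $ss$ blocks of the Hessian of $G$ have norms at most $(1-h/2)^{-2}$ times $N$, $2\sqrt{N\mu}$, and $(3+1/h)\mu$, respectively. So $\nabla\varphi$ is Lipschitz with constant $N+C_2Mh$, where $C_2$ is absolute.

If $C_2h\le1/2$, we take $N=M(1-C_2h)$. Then (B) holds, and

$$\rho\,|\mu+G_s(1,\rho)|=\rho(\mu-N\rho^2)_+\le\tfrac23\mu\sqrt{\mu/(3N)}\le(1-C_2h)^{-1/2}\gamma .$$

In the remaining bounded range of $\kappa$ we use the function from Item 1 and enlarge $C_1$. ∎

**Lemma 2.** *Let $\Gamma'>\Gamma$, and let $\kappa\ge2$ under (A2). There is a continuously differentiable function $\Phi$ on $\mathbb R^d\times\mathbb R^d$ such that each $\Phi(\cdot,z)$ satisfies (A) and (B) with minimum point $z$. Moreover, for every $z$, every unit vector $u$, and every $x\in\mathbb Ru$,*

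$$\|\nabla_z\Phi(x,z)\|\le\Gamma'\|z\|+C\big(\big|\|z\|-1\big|+|\langle z,u\rangle|\big). \tag{A.6}$$

**Proof.** We apply Lemma 1 with constants $\mu<\mu'<M'<M$ so close to $\mu,M$ that its bound does not exceed $\Gamma'$. For a unit vector $e$ we put

$$\phi_e(x)=\frac{\mu'}2\|x-e\|^2+G\big(1-\langle x,e\rangle,\|x-\langle x,e\rangle e\|\big).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $K$ large, $h$ small, and $e=z/\|z\|$, we define

$$\begin{aligned}
W&=\phi_e(x)-\frac{\mu'}2\|x\|^2+\chi(8\|x-z\|)\,[\phi_e(x-z+e)-\phi_e(x)],\\
\Phi_1&=\frac{\mu'}2\|x\|^2+\chi(\|x\|/K)\,W,\\
\Phi_0&=\frac{\mu'}2\|x\|^2-\mu'\langle x,z\rangle\,\chi\Big(\frac{\|x\|}{K\sqrt{1+\|z\|^2}}\Big),\\
\Phi&=\lambda\Phi_1+(1-\lambda)\Phi_0,\qquad \lambda=\chi\big(\big|\|z\|-1\big|/h\big).
\end{aligned}$$

The function $\Phi_1$ is needed only when $\|z-e\|\le2h$.

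(1) We check (A) and (B). Hessians are taken almost everywhere and measured in the operator norm. The constants in $O(\cdot)$ do not depend on $d,K,h$.

For $\|x-z\|\le1/8$ we have $\Phi_1=\phi_e(x-z+e)$, which has minimum point $z$. For $\|x-z\|\le1/4$, the square bracket in $W$ and its gradient are $O(h)$. Thus, for $\|x\|\le K$, the Hessian of $\Phi_1$ is a convex combination of two Hessians of $\phi_e$ plus $O(h)$. In the same region its gradient is $\nabla\phi_e(x-z+e)+O(h\|x-z\|)$.

For $\|x\|\ge K$ we have $W=O(\|x\|)$ and $\nabla_xW=O(1)$. There the Hessian of $\Phi_1$ is a convex combination of $\mu'\,\mathrm{Id}$ and $\nabla^2\phi_e$ plus $O(1/K)$, and its gradient is $\mu'(x-z)+O(\|x-z\|/K)$. In the same way, $\Phi_0$ has Hessian $\mu'\,\mathrm{Id}+O(1/K)$ and gradient $\mu'(x-z)+O(\|x-z\|/K)$ everywhere.

We fix $K$ and $h$, independently of $d$, so that $\Phi_0$ and $\Phi_1$ satisfy (A) and (B) with constants $\mu,M$. Since $\lambda$ does not depend on $x$, so does $\Phi$.

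(2) For orthogonal $O$ we have $\phi_{Oe}(x)=\phi_e(O^{\mathrm T}x)$. Hence $\phi_e(x)$ is continuously differentiable in $(x,e)$, and its gradient along the sphere of vectors $e$ is

$$\nabla_e\phi_e(x)=\langle\nabla\phi_e(x),e\rangle\,x-\langle x,e\rangle\nabla\phi_e(x).$$

This expression is $C$-Lipschitz in $x$ on $\|x\|\le2K$. By Lemma 1, its norm is at most $\Gamma'$ when $x\perp e$. So on this ball its norm is at most $\Gamma'+C|\langle x,e\rangle|$.

Suppose that $|\|z\|-1|<h$ and $|\langle z,u\rangle|<h$. Then $\lambda=1$ near $z$ and $\|x-z\|>1/2$. Therefore $\nabla_z\Phi=\chi(\|x\|/K)\nabla_e\phi_e(x)/\|z\|$, which gives (A.6).

Otherwise $1+\|z\|\le C(|\|z\|-1|+|\langle z,u\rangle|)$. Then (A.6) follows from the bound $\|\nabla_z\Phi\|\le C(1+\|z\|)$. This bound holds everywhere by direct differentiation, since all terms depending on $z$ vanish for $\|x\|\ge2K\sqrt{1+\|z\|^2}$. ∎

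Let a random vector $\theta$ have conditional density $p$ given data $\mathcal H$, with $\sqrt p$ in the Sobolev space $H^1(\mathbb R^d)$. We denote

$$J(\theta|\mathcal H)=4E\int\|\nabla\sqrt p\|^2,\qquad \|X\|_2=(E\|X\|^2)^{1/2}.$$

We use two known inequalities. The first is the van Trees inequality [20]: $J(\theta|\mathcal H)\ge d^2/\|\theta-m\|_2^2$ for $\mathcal H$-measurable $m$. The second is Stam's inequality [23]: $J(X+Y)\le\lambda^2J(X)+(1-\lambda)^2J(Y)$ for independent $X,Y$ and $0\le\lambda\le1$.

**Lemma 3.** *Let $J=J(\theta|\mathcal H)<\infty$ and $d\ge3$.*

*(a) Let $Y=g(\theta,\mathcal H)+\xi$, where $g$ is real-valued and continuously differentiable in $\theta$, with $\|\nabla_\theta g\|_2<\infty$. Let $\xi$ be independent of $(\theta,\mathcal H)$, with density $q$ such that $\sqrt q$ is Lipschitz and with finite Fisher information $i$. Then*

$$J(\theta|\mathcal H,Y)=J+i\,\|\nabla_\theta g\|_2^2 .$$

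*(b) Let $m$ be $\mathcal H$-measurable, $\tau>0$, and $w(x)=(\|x-m\|^2+\tau^2)^{1/2}$. Let $T_s$ be the flow of the field $\nabla w$, and let $\zeta\sim N(0,(Q/d)\mathrm{Id})$ be independent of $(\theta,\mathcal H)$. If $\bar\ell\ge\|\theta-m\|_2+A+\sqrt Q+\tau$, then*

$$J(T_A\theta+\zeta\,|\,\mathcal H)\le J-(d-1)(d-3)\Big(\frac{2A}{\bar\ell^{\,3}}+\frac Q{\bar\ell^{\,4}}\Big).$$

**Proof.** (a) The left side equals $4E\iint\|\nabla_\theta\sqrt{p(\theta)q(y-g)}\|^2\,d\theta\,dy$. On expanding the square, the cross term vanishes because $\int q'=0$.

(b) We fix $\mathcal H$. The square root $h_s$ of the density of $T_s\theta$ satisfies

$$\partial_sh_s=-\langle\nabla w,\nabla h_s\rangle-\tfrac12(\triangle w)h_s,$$

where $\triangle$ is the Laplacian. For smooth compactly supported $h_0$, integration by parts gives

$$\frac{d}{ds}\,4\!\int\|\nabla h_s\|^2=-8\int\langle\nabla^2w\,\nabla h_s,\nabla h_s\rangle+2\int h_s^2\,\triangle^2w .$$

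The function $w$ is convex, and

$$\triangle^2w=-\frac{(d-1)(d-3)}{w^3}-\frac{6(d-3)\tau^2}{w^5}-\frac{15\tau^4}{w^7}.$$

So the derivative is at most $-2(d-1)(d-3)\int h_s^2w^{-3}$. We integrate this over $0\le s\le A$. All derivatives of $\nabla w$ are bounded, so the map $h_0\mapsto h_s$ is bounded in $H^1$, and the integrated inequality extends to every $h_0\in H^1$.

Since $\|\nabla w\|\le1$, we have $\|w(T_s\theta)\|_2\le\bar\ell$. Averaging over $\mathcal H$ and using Jensen's inequality, we obtain

$$J':=J(T_A\theta|\mathcal H)\le J-2A(d-1)(d-3)/\bar\ell^{\,3}.$$

Now let $Q>0$ and $J''=J(T_A\theta+\zeta|\mathcal H)$. We apply Stam's inequality given $\mathcal H$, with $J(\zeta)=d^2/Q$, then average and optimize in $\lambda$. This gives $1/J''\ge1/J'+Q/d^2$. Hence $J'-J''\ge Q(J'')^2/d^2$, and the van Trees inequality bounds this from below by $Qd^2/\bar\ell^{\,4}$. ∎

**Proof of Theorem 2.** We fix $\Gamma'>\Gamma$ and the function $\Phi$ of Lemma 2. Consider an algorithm with $\bar L<1$, since otherwise there is nothing to prove, and take any $\ell\in(\bar L,1]$. We put

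$$B=\lceil d^{-1/4}/\nu\rceil,\qquad\tau=d^{-1/3},\qquad\Lambda=3d^{-1/8}.$$

Then $d^{-1/4}\le B\nu\le2d^{-1/4}$ and $BA+\sqrt{BQ}\le\Lambda$.

(1) *The environment.* Let $\theta_0\sim N(0,\mathrm{Id})$ and $r_n=0$. Block $j$ consists of the iterations $jB\le n<(j+1)B$. At its beginning and at its end, respectively, the environment generates the side observations

$$Y_j=\theta_{jB}+\tau Z_j,\qquad Y_j'=\theta_{(j+1)B}+\tau Z_j',$$

where $Z_j,Z_j'$ are fresh standard Gaussian vectors. The *data* consist of the algorithm's draws, its measurements, and the side observations. Let $\mathcal H_j$ be the data from the blocks before $j$, and put

$$m_j=E\{\theta_{jB}|\mathcal H_j\},\qquad R_j=\tau+\big(\|Y_j-m_j\|^2-d\tau^2\big)_+^{1/2}.$$

In block $j$ we set

$$f_n(x)=R_j^2\,\Phi\Big(\frac{x-m_j}{R_j},\frac{\theta_n-m_j}{R_j}\Big),\qquad\theta_{n+1}=T_A\theta_n+\zeta_n,$$

with $T_A$ and a fresh $\zeta_n$ as in Lemma 3(b) for $m=m_j$.

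The noise is drawn afresh at each iteration. Under (E1), $v_n^\pm$ are independent $N(0,\sigma^2/2)$ variables. Under (E2), $v_n^-\sim N(0,d\sigma^2)$ and $v_n^+=v_n^-+\xi_n$. Here $\xi_n$ is independent of $v_n^-$ and has density $\sigma^{-1}\cos^2(\pi y/2\sigma)$ on $[-\sigma,\sigma]$, whose Fisher information is $\pi^2/\sigma^2$.

Conditions (A)–(F) hold. All of $\theta_n,m_j,R_j$ are square integrable, so $J_j=J(\theta_{jB}|\mathcal H_j)$ is finite by (A.6) and Lemma 3. The estimate $\hat\theta_{jB}$ is $\mathcal H_j$-measurable, and therefore

$$\rho_j:=\|\theta_{jB}-m_j\|_2\le\ell$$

for all large $j$. Only such $j$ are considered below.

(2) *The size of the error.* Let $z_n=\theta_n-m_j$ for $jB\le n\le(j+1)B$. Any two of these vectors differ by at most $\Lambda$ in the norm $\|\cdot\|_2$. We have

$$\|Y_j-m_j\|^2-d\tau^2-\|z_{jB}\|^2=2\tau\langle z_{jB},Z_j\rangle+\tau^2(\|Z_j\|^2-d).$$

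The right side has mean absolute value at most $2\tau+\sqrt{2d}\,\tau^2$. Since $(\sqrt{x_+}-\sqrt y)^2\le|x-y|$ for $y\ge0$, it follows that

$$\|z_n\|_2\le\ell+\Lambda,\qquad\big\|\,\|z_n\|-R_j\big\|_2\le Cd^{-1/12}. \tag{A.7}$$

(3) *The directions of measurement.* Let $x$ be any one of the $2B$ points selected in block $j$. Let $u=(x-m_j)/\|x-m_j\|$, or a fixed unit vector if $x=m_j$. We write $z'=z_{(j+1)B}$.

The vector $m_j+\langle Y_j'-m_j,u\rangle u$ is an $\mathcal H_{j+1}$-measurable estimate of $\theta_{(j+1)B}$. Its mean-square error equals $E\|z'\|^2-E\langle z',u\rangle^2+\tau^2$ and cannot be less than $\rho_{j+1}^2$. Hence

$$E\langle z',u\rangle^2\le e_j^2:=(\rho_j+\Lambda)^2+\tau^2-\rho_{j+1}^2,\qquad\|\langle z_n,u\rangle\|_2\le e_j+\Lambda. \tag{A.8}$$

The differences $\rho_j^2-\rho_{j+1}^2$ telescope. So the upper limit of the arithmetic means of $e_j^2$ is at most $2\Lambda+\Lambda^2+\tau^2\le Cd^{-1/8}$.

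We regard $f_n(x)$ as a function of $\theta_n$ and the data. By (A.6),

$$\|\nabla_{\theta_n}f_n(x)\|\le\Gamma'\|z_n\|+C\big(\big|\|z_n\|-R_j\big|+|\langle z_n,u\rangle|\big).$$

With (A.7) and (A.8) this gives

$$\|\nabla_{\theta_n}f_n(x_n^\pm)\|_2\le S_j:=\Gamma'\ell+C(d^{-1/12}+e_j).$$

The upper limit of the arithmetic means of $S_j^2$ is at most $(\Gamma'\ell)^2+Cd^{-1/16}$.

(4) *The balance of information.* The algorithm's draws do not change $J$. By Lemma 3(a), applied to each coordinate, each side observation adds $d/\tau^2$.

Under (E1), each measurement adds at most $2S_j^2/\sigma^2$. Under (E2), $y_n^-$ adds at most $S_j^2/(d\sigma^2)$. After that, observing $y_n^+$ is equivalent to observing $f_n(x_n^+)-f_n(x_n^-)+\xi_n$, which adds at most $4\pi^2S_j^2/\sigma^2$. Applying Lemma 3(b) to each of the $B$ moves, we obtain in both cases

$$J_{j+1}-J_j\le\frac{2d}{\tau^2}+\frac{B(4I+1/d)}{\sigma^2}S_j^2-\frac{B(d-1)(d-3)\,\nu}{\bar\ell^{\,3}\max(1,\bar\ell)},\qquad\bar\ell=\ell+2\Lambda+\tau .$$

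We divide by $Bd^2\nu=4BI\gamma^2/\sigma^2$, after which the first term is at most $2d^{-1/12}$. Since $J_j\ge0$, the arithmetic means of the left side have a nonnegative lower limit. Therefore

$$\frac{(d-1)(d-3)}{d^2\,\bar\ell^{\,3}\max(1,\bar\ell)}\le\Big(\frac{\Gamma'\ell}{\gamma}\Big)^2+Cd^{-1/16}.$$

As $\ell\le1$ and $\bar\ell-\ell\le Cd^{-1/8}$, this implies

$$\ell^5\ge(\gamma/\Gamma')^2(1-Cd^{-1/16}).$$

It remains to let $\ell$ decrease to $\bar L$, to choose $\Gamma'$ close to $\Gamma$, and then to choose $d_0$ large. ∎

**Proof of Theorem 3.** We return to the original units and suppose that $\bar L<\infty$. We denote $z_n=\hat\theta_n-\theta_n$, $\lambda=2\alpha\beta\mu/d$, and $e=d^{-1/2}(1,\ldots,1)^{\mathrm T}$. We use three environments, all with $r_n=0$. In each of them $E\|z_n\|^2$ is bounded, so the recursions below can be averaged over $n$.

(1) Let $f_n(x)=\frac\mu2\|x-nAe\|^2$ and $\xi_n=0$. Then $Ez_{n+1}=(1-\lambda)Ez_n-Ae$, and hence $\bar L\ge A/\lambda$.

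(2) Let $f_n(x)=\frac\mu2\|x\|^2$ and $\xi_n=\sigma$. Then $E\|z_{n+1}\|^2\ge(1-2\lambda)E\|z_n\|^2+\alpha^2\sigma^2$. Hence

$$\bar L^2\ge\frac{\alpha^2\sigma^2}{2\lambda}=\frac{\lambda d^2\sigma^2}{8\beta^2\mu^2}.$$

(3) Let $\xi_n=0$, let $\Pi$ be the orthogonal projector onto $e^\perp$, and let $h=\beta/\sqrt d$. We put

$$W_n(x)=\frac{4bh^2}{\pi^2}\sum_{i=1}^d\sin\frac{\pi[\Pi(x-\hat\theta_n)]_i}{2h},$$

$$f_n(x)=\frac\mu2\langle x,e\rangle^2+\frac a2\|\Pi x\|^2+W_n(x)-\langle\nabla W_n(0),x\rangle .$$

The gradient of $W_n$ is orthogonal to $e$, and its Hessian has the form $\Pi D\Pi$ with $\|D\|\le b$. So (A1) and (B) hold with $\theta_n=0$.

Let $X=\langle\Delta_n,e\rangle$. At the point $x_n^+$ the $i$th sine equals $\sqrt d\,[\Delta_n]_i\cos(\pi X/2)$. Therefore

$$W_n(x_n^\pm)=\pm\frac{4b\beta^2}{\pi^2}X\cos\frac{\pi X}2 .$$

Since $EX^2=1/d$ and $EX^4\le3/d^2$, we have

$$c_d:=d\,E\{X^2\cos(\pi X/2)\}\ge1-\frac{3\pi^2}{8d}\ge\frac12 .$$

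Algorithm (7) gives

$$E\langle z_{n+1},e\rangle=E\langle z_n,e\rangle-\lambda\Big(E\langle z_n,e\rangle+\frac{4b\beta c_d}{\pi^2\mu}\Big),$$

and hence $\bar L\ge(\kappa-1)\beta/\pi^2$.

Multiplying the bounds from Items 1 and 2 by the square of the bound from Item 3 proves the first inequality of the theorem. The second follows from $L^5=Ad^2\sigma^2/(2I\gamma^2)$ and

$$\gamma\ge\max_{\rho\ge0}\rho\Big(\mu-\frac{b\rho^2}2\Big)=\frac{4\mu}{\sqrt{27(\kappa-1)}} .\qquad∎$$

## REFERENCES

1. Vakhitov, A.T., Granichin, O.N., and Gurevich, L.S., Algorithm for Stochastic Approximation with Trial Input Perturbation in the Nonstationary Problem of Optimization, *Autom. Remote Control*, 2009, vol. 70, no. 11, pp. 1827–1835.
2. Kiefer, J. and Wolfowitz, J., Stochastic Estimation of the Maximum of a Regression Function, *Ann. Math. Statist.*, 1952, vol. 23, pp. 462–466.
3. Granichin, O.N., On a Recurrent Stochastic Procedure in Dependent Observation Noise Using Trial Input Perturbations, *Vestn. Leningr. Gos. Univ.*, 1989, no. 1(4), pp. 19–21.
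4. Polyak, B.T. and Tsybakov, A.B., Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization, *Probl. Inf. Transm.*, 1990, vol. 26, no. 2, pp. 126–133.
5. Spall, J.C., Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation, *IEEE Trans. Automat. Control*, 1992, vol. 37, pp. 332–341.
6. Granichin, O.N. and Polyak, B.T., *Randomizirovannye algoritmy otsenivaniya i optimizatsii pri pochti proizvol'nykh pomekhakh*, Moscow: Nauka, 2003.
7. Granichin, O. and Amelina, N., Simultaneous Perturbation Stochastic Approximation for Tracking under Unknown but Bounded Disturbances, *IEEE Trans. Automat. Control*, 2015, vol. 60, pp. 1653–1658.
8. Shamir, O., On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization, *Proc. Conf. on Learning Theory*, 2013, pp. 3–24.
9. Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A.B., Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm, *J. Mach. Learn. Res.*, 2024, vol. 25, no. 370, pp. 1–50.
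10. Zhang, H., Wu, W., Zhang, C., et al., Sharp Minimax Rates for Highly Smooth Strongly Convex Zeroth-Order Optimization, arXiv:2610.00276, 2026.
11. Besbes, O., Gur, Y., and Zeevi, A., Non-stationary Stochastic Optimization, *Oper. Res.*, 2015, vol. 63, pp. 1227–1244.
12. Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., and Akhavan, A., Non-stationary Bandit Convex Optimization: A Comprehensive Study, arXiv:2506.02980, 2025.
13. Cutler, J., Drusvyatskiy, D., and Harchaoui, Z., Stochastic Optimization under Distributional Drift, arXiv:2108.07356, 2021.
14. Khodadadian, S., Stochastic Tracking of Drifting Affine Fixed Points, arXiv:2610.25699, 2026.
15. Lam, H., Li, H., and Zhang, X., Minimax Efficient Finite-Difference Stochastic Gradient Estimators Using Black-Box Function Evaluations, arXiv:2007.04443, 2020.
16. Pinsker, M.S., Optimal Filtering of Square-Integrable Signals in Gaussian Noise, *Probl. Inf. Transm.*, 1980, vol. 16, no. 2, pp. 120–133.
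17. Flaxman, A.D., Kalai, A.T., and McMahan, H.B., Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient, *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2005, pp. 385–394.
18. Huber, P.J., *Robust Statistics*, New York: Wiley, 1981.
19. Polyak, B.T. and Tsypkin, Ya.Z., Robust Identification, *Automatica*, 1980, vol. 16, pp. 53–63.
20. Gill, R.D. and Levit, B.Y., Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound, *Bernoulli*, 1995, vol. 1, pp. 59–79.
21. Tichavský, P., Muravchik, C.H., and Nehorai, A., Posterior Cramér–Rao Bounds for Discrete-Time Nonlinear Filtering, *IEEE Trans. Signal Process.*, 1998, vol. 46, pp. 1386–1396.
22. Ultimate Limits for Tracking Stochastic Signals with Noisy Quantum Probes, arXiv:2612.37266, 2026.
23. Dembo, A., Cover, T.M., and Thomas, J.A., Information Theoretic Inequalities, *IEEE Trans. Inform. Theory*, 1991, vol. 37, pp. 1501–1518.
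24. Lin, J.-E. and Strauss, W.A., Decay and Scattering of Solutions of a Nonlinear Schrödinger Equation, *J. Funct. Anal.*, 1978, vol. 30, pp. 245–263.
25. Montanari, A., Estimating Random Variables from Random Sparse Observations, *Eur. Trans. Telecommun.*, 2008, vol. 19, pp. 385–403.
26. Sadegh, P. and Spall, J.C., Optimal Random Perturbations for Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation, *IEEE Trans. Automat. Control*, 1998, vol. 43, pp. 1480–1484.
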